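# A One-Column Proof of the Robustness of Lasso-like Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang & Xu (2013) showed that linear regression under group-wise bounded disturbances is equivalent to a regularized regression problem that includes Lasso, group Lasso and fused Lasso. Their proof bounds the worst-case residual from above, and then constructs a rank-one disturbance that meets the bound. We prove the theorem in full by a single chain of three equalities. The constraints restrict only the lengths of the disturbance columns, so the directions of the columns can be maximized out one at a time. No worst-case matrix is constructed and no duality is used. The same three equalities apply to uncertainty sets that contain no rank-one worst case.

## 1. Introduction

In this paper we simplify the proof of the main result of Yang & Xu (2013), which identifies a large family of regularized regression problems with robust ones. Given $\mathbf X\in\mathbb R^{n\times m}$ and $\mathbf y\in\mathbb R^n$, a regularized method chooses $\boldsymbol\beta$ to minimize the norm of $\mathbf y-\mathbf X\boldsymbol\beta$ plus a penalty. A robust method has no penalty, but lets an adversary perturb $\mathbf X$ after seeing $\boldsymbol\beta$.

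El Ghaoui & Lebret (1997) connected the two approaches for disturbances of bounded Frobenius norm. Xu et al. (2010) bounded each column separately and obtained the penalty of Lasso (Tibshirani, 1996). Yang & Xu (2013) allowed bounds on overlapping groups of columns, linear transformations, and sums of disturbances. Their model yields the penalties of group Lasso (Yuan & Lin, 2006) and fused Lasso (Tibshirani et al., 2005), among others. Bertsimas & Copenhaver (2018) later treated balls of induced norms and studied when the equivalence fails.

The original proof is the only one we know of for the full theorem of Yang & Xu. It has two halves. The first derives an upper bound from the triangle inequality and a relaxation to signed column norms. The second chooses maximizers of the relaxed problems, normalizes the residual, assembles rank-one matrices from these vectors, checks that they are admissible, and evaluates the loss at them. The same pattern of upper bound and rank-one witness is used for other uncertainty sets by Xu et al. (2010, Theorem 1), Bertsimas & Copenhaver (2018, Theorem 1) and Malik & Hassibi (2026, Lemma 1).

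We replace the relaxation by an exact change of variables, which splits each column into a length and a direction. Each direction is then eliminated by an identity about a single vector. No step loses anything, so there is no second half.

Two ideas are borrowed. Signed column norms appear in the upper bound of Yang & Xu, and the idea of optimizing over the column norms last comes from the treatment of coupled disturbances in Xu et al. (2010, Theorem 4). Our contribution is the column-by-column elimination and the resulting proof, which relies on no result of either paper.

**Notations.** Throughout, $n,m,t\ge1$, $p\in[1,\infty]$ and $1/p+1/q=1$. Subsets of $[m]=\{1,\dots,m\}$ are called groups. For a matrix $\boldsymbol\Delta$, we write $\boldsymbol\Delta_j$ for column $j$ and $\|\boldsymbol\Delta\|_p$ for the entrywise $\ell_p$-norm. Setting the columns outside a group $g$ to zero gives $\boldsymbol\Delta_g$, and $\boldsymbol\alpha_g$ is defined likewise for a vector. The unit sphere is $S=\{\mathbf z\in\mathbb R^n:\|\mathbf z\|_p=1\}$.

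## 2. Robust Framework

This section states the model and proves the equivalence.

### 2.1. Preliminary

The robust regression problem with uncertainty set $U\subseteq\mathbb R^{n\times m}$ is

$$
\min_{\boldsymbol\beta\in\mathbb R^m}\ \sup_{\boldsymbol\Delta\in U}\|\mathbf y-(\mathbf X+\boldsymbol\Delta)\boldsymbol\beta\|_p. \tag{1}
$$

We need one standard fact, which also underlies the earlier proofs. For all $\mathbf x\in\mathbb R^n$ and $s\in\mathbb R$,

$$
\max_{\mathbf z\in S}\|\mathbf x-s\mathbf z\|_p=\|\mathbf x\|_p+|s|. \tag{2}
$$

The triangle inequality gives "$\le$". Writing $\mathbf x=\|\mathbf x\|_p\mathbf u$ with $\mathbf u\in S$, one of $\mathbf z=\pm\mathbf u$ gives equality.

### 2.2. Main Results

For each $i\in[t]$, fix a matrix $\mathbf W_i\in\mathbb R^{m\times m}$, a family $G_i$ of groups, and bounds $c_{i,g}\ge0$ for $g\in G_i$. The groups may overlap and need not cover $[m]$. The uncertainty set of Yang & Xu is

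$$
U=\Big\{\sum_{i=1}^t\boldsymbol\Delta^{(i)}\mathbf W_i\ :\ \|\boldsymbol\Delta^{(i)}_g\|_p\le c_{i,g}\ \text{ for all } i\in[t],\ g\in G_i\Big\}. \tag{3}
$$

Let $A_i=\{\boldsymbol\alpha\in\mathbb R^m:\|\boldsymbol\alpha_g\|_p\le c_{i,g}\text{ for all }g\in G_i\}$. Their regularizer is

$$
R(\boldsymbol\beta)=\sum_{i=1}^t\ \sup_{\boldsymbol\alpha^{(i)}\in A_i}{\boldsymbol\alpha^{(i)}}^{\top}\mathbf W_i\boldsymbol\beta ,
$$

which is convex because it is a sum of suprema of linear functions.

**Theorem 1** (Yang & Xu (2013), Theorem 3)**.** *For the uncertainty set (3) and every $\boldsymbol\beta\in\mathbb R^m$,*

$$
\sup_{\boldsymbol\Delta\in U}\|\mathbf y-(\mathbf X+\boldsymbol\Delta)\boldsymbol\beta\|_p=\|\mathbf y-\mathbf X\boldsymbol\beta\|_p+R(\boldsymbol\beta).
$$

*Hence (1) is equivalent to the convex problem $\min_{\boldsymbol\beta}\{\|\mathbf y-\mathbf X\boldsymbol\beta\|_p+R(\boldsymbol\beta)\}$.*

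*Proof.* Put $\mathbf r=\mathbf y-\mathbf X\boldsymbol\beta$ and $w_{ij}=(\mathbf W_i\boldsymbol\beta)_j$. Write each column as a signed length times a direction:

$$
\boldsymbol\Delta^{(i)}_j=\alpha^{(i)}_j\mathbf z_{ij},\qquad \alpha^{(i)}_j\in\mathbb R,\quad \mathbf z_{ij}\in S.
$$

The entrywise $\ell_p$-norm of a matrix is the $\ell_p$-norm of its vector of column norms, so $\|\boldsymbol\Delta^{(i)}_g\|_p=\|\boldsymbol\alpha^{(i)}_g\|_p$. Thus the constraints in (3) say exactly that $\boldsymbol\alpha^{(i)}\in A_i$ for each $i$, and they leave the directions free. Therefore

$$
\begin{aligned}
\sup_{\boldsymbol\Delta\in U}\|\mathbf r-\boldsymbol\Delta\boldsymbol\beta\|_p
&=\sup_{\boldsymbol\alpha^{(i)}\in A_i}\ \max_{\mathbf z_{ij}\in S}\ \Big\|\mathbf r-\sum_{i,j}\alpha^{(i)}_jw_{ij}\,\mathbf z_{ij}\Big\|_p\\
&=\sup_{\boldsymbol\alpha^{(i)}\in A_i}\Big(\|\mathbf r\|_p+\sum_{i,j}|\alpha^{(i)}_jw_{ij}|\Big)\\
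&=\|\mathbf r\|_p+R(\boldsymbol\beta).
\end{aligned}\tag{4}
$$

For the second equality, maximize over one direction at a time. By (2), each maximization deletes one term from inside the norm and adds the absolute value of its coefficient, which does not depend on the remaining directions. The third equality holds because the $\boldsymbol\alpha^{(i)}$ vary independently and each $A_i$ is closed under changing the signs of coordinates. □

**Remark.** Yang & Xu write maxima where we write suprema. The suprema are indeed attained whenever they are finite. Call $(i,j)$ unconstrained if $j$ lies in no group of $G_i$. If $w_{ij}\ne0$ for such a pair, then $R(\boldsymbol\beta)=+\infty$, and both sides of the theorem are infinite. Otherwise the unconstrained columns and coordinates have no effect and can be set to zero, and the remaining variables range over compact sets.

The familiar penalties are obtained, as in Yang & Xu (2013), by evaluating $R$.

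**Corollary 1** (Lasso-like Penalties)**.** *If each $G_i$ is a partition of $[m]$, then (1) is equivalent to*

$$
\min_{\boldsymbol\beta\in\mathbb R^m}\Big\{\|\mathbf y-\mathbf X\boldsymbol\beta\|_p+\sum_{i=1}^t\sum_{g\in G_i}c_{i,g}\|(\mathbf W_i\boldsymbol\beta)_g\|_q\Big\}.
$$

*Proof.* Each $A_i$ is a product of $\ell_p$-balls, and $\ell_q$ is the dual norm of $\ell_p$. □

With $\mathbf W_i=\mathbf I$, singleton groups give the Lasso penalty and a general partition gives the group Lasso penalty. Singleton groups with a difference matrix $\mathbf W_i$ give the fusion term of fused Lasso. Taking $t>1$ adds such penalties together.

## 3. General Uncertainty Sets

In the setting of Theorem 1, one can recover the rank-one disturbance of Yang & Xu by tracing maximizers back through (4). The proof, however, never requires the columns to share a direction. This section, which is not needed for Theorem 1, shows that the argument still works when no rank-one witness exists.

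Let $\|\cdot\|$ be any norm on $\mathbb R^n$. We say that a nonempty set $S'\subseteq\mathbb R^n$ has *gain* $\kappa\in[0,\infty)$ if

$$
\sup_{\mathbf z\in S'}\|\mathbf x-s\mathbf z\|=\|\mathbf x\|+\kappa|s|\qquad\text{for all }\mathbf x\in\mathbb R^n,\ s\in\mathbb R. \tag{5}
$$

For each $(i,j)$, let $S_{ij}$ have gain $\kappa_{ij}$. Let $A\subseteq(\mathbb R^m)^t$ be nonempty and closed under changing the sign of any coordinate. Consider

$$
\hat U=\Big\{\sum_{i=1}^t\boldsymbol\Delta^{(i)}\mathbf W_i\ :\ \boldsymbol\Delta^{(i)}_j=\alpha^{(i)}_j\mathbf z_{ij},\ \ \boldsymbol\alpha\in A,\ \ \mathbf z_{ij}\in S_{ij}\Big\}.
$$

**Theorem 2.** *For every $\boldsymbol\beta\in\mathbb R^m$,*

$$
\sup_{\boldsymbol\Delta\in\hat U}\|\mathbf y-(\mathbf X+\boldsymbol\Delta)\boldsymbol\beta\|=\|\mathbf y-\mathbf X\boldsymbol\beta\|+\sup_{\boldsymbol\alpha\in A}\sum_{i,j}\kappa_{ij}\,\alpha^{(i)}_j(\mathbf W_i\boldsymbol\beta)_j .
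$$

*Proof.* Define $\mathbf r$ and $w_{ij}$ as before. For fixed $\boldsymbol\alpha$, applying (5) to one direction at a time gives

$$
\sup_{\mathbf z_{ij}\in S_{ij}}\Big\|\mathbf r-\sum_{i,j}\alpha^{(i)}_jw_{ij}\mathbf z_{ij}\Big\|=\|\mathbf r\|+\sum_{i,j}\kappa_{ij}|\alpha^{(i)}_jw_{ij}|.
$$

Take the supremum over $A$, whose sign symmetry removes the absolute values. □

As an example, suppose that the loss is the $\ell_1$-norm and each column can be corrupted only on a known set of samples.

**Corollary 2** (Least Absolute Deviations)**.** *Add to (3) the requirement that each $\boldsymbol\Delta^{(i)}_j$ vanish outside a given nonempty set $T_{ij}\subseteq[n]$. Then the worst-case $\ell_1$-norm of the residual is*

$$
\|\mathbf y-\mathbf X\boldsymbol\beta\|_1+\sum_{i=1}^t\ \sup_{\boldsymbol\alpha^{(i)}\in A_i}\sum_{j=1}^m|T_{ij}|^{1/q}\,\alpha^{(i)}_j(\mathbf W_i\boldsymbol\beta)_j .
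$$

*Proof.* Let $A=A_1\times\dots\times A_t$, and let $S_{ij}$ consist of the vectors in $S$ that vanish outside $T_{ij}$. By Theorem 2, it suffices to show that $S_{ij}$ has gain $|T_{ij}|^{1/q}$ for the $\ell_1$-norm. Hölder's inequality gives $\|\mathbf z\|_1\le|T_{ij}|^{1/q}$ on $S_{ij}$, and hence "$\le$" in (5). Equality holds when $z_k=\pm|T_{ij}|^{-1/p}$ for $k\in T_{ij}$, with signs chosen so that $sz_kx_k\le0$. □

The case of a single group $[m]$, with $t=1$, $\mathbf W_1=\mathbf I$ and no support restriction, is contained in Bertsimas & Copenhaver (2018, Theorem 4(b)).

**Remark.** In Corollary 2, take $n=m=2$, $t=1$, $\mathbf W_1=\mathbf I$, singleton groups with bound $1$, and $T_{1j}=\{j\}$. The admissible disturbances are the matrices $\operatorname{diag}(\delta_1,\delta_2)$ with $|\delta_1|,|\delta_2|\le1$. At $\boldsymbol\beta=(1,1)^\top$ the worst-case loss is $\|\mathbf r\|_1+2$. An admissible matrix of rank at most one has $\delta_1\delta_2=0$, and so gives a loss of at most $\|\mathbf r\|_1+1$. Thus no rank-one witness exists here.

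## 4. Conclusions

We proved the equivalence theorem of Yang & Xu (2013) for every $p\in[1,\infty]$, arbitrary overlapping groups and arbitrary matrices $\mathbf W_i$, using one change of variables and the identity (2). The proof also explains why the theorem is so general. The groups determine only which column lengths are allowed, and the matrices $\mathbf W_i$ determine only the scalars that multiply the columns. Neither restricts the directions, and the freedom of the directions is what turns the worst case into an additive penalty.

## References

Bertsimas, D. and Copenhaver, M. S. Characterization of the equivalence of robustification and regularization in linear and matrix regression. *European Journal of Operational Research*, 270:931–942, 2018. Theorem numbers follow arXiv:1411.6160.

El Ghaoui, L. and Lebret, H. Robust solutions to least-squares problems with uncertain data. *SIAM Journal on Matrix Analysis and Applications*, 18(4):1035–1064, 1997.

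Malik, V. and Hassibi, B. Operator-norm robust LASSO: A precise analysis and an AMP-style algorithm. arXiv:2612.33678, 2026.

Tibshirani, R. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society, Series B*, 58(1):267–288, 1996.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., and Knight, K. Sparsity and smoothness via the fused Lasso. *Journal of the Royal Statistical Society, Series B*, 67(1):91–108, 2005.

Xu, H., Caramanis, C., and Mannor, S. Robust regression and Lasso. *IEEE Transactions on Information Theory*, 56(7):3561–3574, 2010. Theorem numbers follow arXiv:0811.1790.

Yang, W. and Xu, H. A unified robust regression model for Lasso-like algorithms. In *Proceedings of the 30th International Conference on Machine Learning*, PMLR 28(3):585–593, 2013.

Yuan, M. and Lin, Y. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, 68(1):49–67, 2006.
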